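# Desirable entropy estimation at the optimal time for every distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*— An entropy estimator is desirable, in the sense of Santhanam and Anantharam, if it decides from the data when its answer has a prescribed accuracy and confidence. We determine how long such an estimator must wait, at every distribution on every finite alphabet.**

**Up to absolute constants in sample size and accuracy, a single stopping rule at fixed confidence is as fast at each distribution as a verifier who is told its multiset of probabilities and need only confirm the entropy. No logarithmic factor is lost, not even the iterated logarithm that usually accompanies data-dependent stopping. We characterize the waiting time by a moment problem, and obtain an infinite hierarchy of waiting times $k^{1/2},k^{2/3},k^{3/4},\ldots$ on alphabets of size $k$.**

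**Keywords:** entropy estimation, pointwise convergence, stopping rules, instance optimality, moment problems.

Santhanam and Anantharam [1] argued that a pointwise guarantee is useful when the sample reveals that it has taken effect. They left open the characterization of such guarantees for entropy, and asked for a hierarchy of difficulty.

The existence question has a short answer: entropy must be continuous on the model class (Theorem 2). That answer says nothing about the waiting time, which decides whether the approach is useful. On the alphabet of all 1000-bit strings, for instance, uniform guarantees exist but are vacuous. One wants to stop as early as the distribution in force permits. This is the problem we solve.

Logarithms are natural, and procedures may use private randomness. The symbols $C$ and $\lesssim$ refer to absolute constants, which may change between occurrences.

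### A. Characterizations

**Definition 1.** Let $\mathcal P$ be a class of distributions on $\mathbb N$ with finite entropy. An *$(\epsilon,\eta)$-estimator* for $\mathcal P$ is a stopping time $\tau\ge1$ for an i.i.d. sample, together with an output $\hat H$ at time $\tau$, such that for all $p\in\mathcal P$,
$$p(\tau<\infty)=1,\qquad p(|\hat H-H(p)|>\epsilon)<\eta.\qquad\square$$

Let $\mathcal P_k$ be the class of all distributions on $k\ge2$ symbols. Our benchmark may be tailored to one distribution, except for the names of its symbols.

**Definition 2.** The *verification time* $V(p,\epsilon)$ is the least $m\ge1$ for which some test on $m$ samples, invariant under relabeling of symbols,

1) accepts $p$ with probability at least $2/3$, and
2) accepts each $q\in\mathcal P_k$ with $|H(q)-H(p)|>\epsilon$ with probability at most $1/3$. □

Suppose an $(\epsilon,1/10)$-estimator for $\mathcal P_k$ has $\mathbb E\tau\le m$ under every relabeling of $p$. Relabel the sample at random, and accept if the estimator stops by time $5m$ with output within $\epsilon$ of $H(p)$. This shows that $m\ge V(p,2\epsilon)/5$. Our main result matches this lower bound at all $p$ simultaneously.

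**Theorem 1.** There is an absolute constant $C$ with the following property. For all $k\ge2$, $\epsilon>0$ and $0<\eta\le1/2$, some $(\epsilon,\eta)$-estimator for $\mathcal P_k$ satisfies
$$\mathbb E_p\tau\le C\log(1/\eta)\,V(p,\epsilon/C)\qquad\text{for every }p\in\mathcal P_k.$$

The estimator ignores labels, so it applies to all distributions on $\mathbb N$ with at most $k$ atoms. Our constants are very large. We make no claim about running time or about optimality of the factor $\log(1/\eta)$.

**Example 1.** Fix small $\epsilon$ and $\eta$. The rule waits for order $k^{1/2}$ samples if $p$ is uniform on the alphabet, and $k^{2/3}$ if it is uniform on half of it. It waits for order $k^{3/4}$ if half the symbols are twice as likely as the rest. These orders are optimal (Theorem 17). □

### B. Connections

The framework of [1] was developed for insurance in [2], compression in [3] and general losses in [4]. Those characterizations concern existence. Empirical error bars for entropy under moment assumptions appear in [5]. The worst-case sample size over $\mathcal P_k$ has order $k/(\epsilon\log k)+\log^2k/\epsilon^2$ [6], [7], [8]. Theorem 1 attains this as well, which a comparison losing logarithmic factors would not guarantee.

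The closest earlier guarantee is that of Blanc, Canonne and Waingarten [9]. They detect non-uniformity within polylogarithmic factors of a tester that knows $p$ up to relabeling, and they ask about testing for high entropy. This kind of benchmark goes back to competitive testing, where polynomial losses can be unavoidable [10]. Instance-optimal estimation of the $\ell_2$ norm is studied in [11].

We borrow several ideas. Linear programs for unseen symbols are used in [12], [6], and their minimax duality is developed in [13]. Our starting statistic is Grassberger's [14]. Lemma 4 belongs to the theory of moments in a parallelepiped [15]. Lemma 10 is a bound of Roos's type [16], proved by the Charlier–Parseval method [17]; such bounds were applied to symmetric properties in [18]. Lemma 6 uses the rounding argument of [19], and the first perturbation in Lemma 9 adapts [20].

Two steps drive the proof. Section III turns every ambiguity in a certain moment problem into an obstacle for the verifier, with only constant loss. Section V shows that each sample size at which we could stop wrongly forces that ambiguity to shrink, so there are few such sizes.

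## I. Entropy Estimation

### A. Preliminaries

*a) Sampling:* Fix $p\in\mathcal P_k$ and $n\ge1$. A sample of size $N\sim\mathrm{Poi}(n)$ has independent counts $N_i\sim\mathrm{Poi}(\lambda_i)$, where $\lambda_i=np_i$. Its *profile* is $F_j=\#\{i:N_i=j\}$, $j\ge0$. Put
$$f_j=\mathbb EF_j,\qquad\delta_j=1+\sqrt{f_j},\qquad\hat\delta_j=1+\sqrt{F_j},\qquad c=\log n-H(p).$$
We use two standard bounds, for products of Poisson laws and for random variables $Y\ge0$:
$$\mathrm{TV}\big(\mathrm{Poi}(x),\mathrm{Poi}(y)\big)^2\le\sum_j(\sqrt{x_j}-\sqrt{y_j})^2,\qquad \mathbb E(\sqrt Y-\sqrt{\mathbb EY})^2\le\frac{\operatorname{Var}Y}{\mathbb EY}.\tag{1}$$

*b) Moments:* Measures are nonnegative, live on $[0,\infty)$ and have finite moments of all orders. Define
$$m_j(\nu)=\int\frac{x^j}{j!}\,d\nu,\qquad S_u(\nu)=\int\frac{x}{x+u}\,d\nu,\qquad A_\beta(\nu)=\int_0^\infty e^{-\beta u}S_u(\nu)\,du.$$
Note that $0\le A_\beta\le m_0/\beta$. Let $\mu$ put mass $e^{-\lambda_i}$ at $\lambda_i$ for each $i$. Then $m_j(\mu)=f_j$.

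The *box* with center $\nu_0$ and radii $r_j>0$ is
$$\{\nu:|m_j(\nu)-m_j(\nu_0)|\le r_j\text{ for all }j\ge0\}.$$
The *oscillation* of a functional on a box is its supremum minus its infimum. By convexity, multiplying the radii by $z\ge1$ multiplies the oscillation of a linear functional by at most $z$.

Let $nJ_n(z,b)$ be the oscillation of $A_1$ on the box with center $\mu$ and radii $zb^j\delta_j$.

*c) A statistic and its bias:* Let $\psi$ be the digamma function, and put $G_\gamma(j)=j(1+\gamma-\psi(j))$, with $G_\gamma(0)=0$. For $X\sim\mathrm{Poi}(x)$,
$$\mathbb E\psi(X+1)=\log x+\int_x^\infty e^{-y}\frac{dy}{y}.$$
Indeed, both sides have derivative $(1-e^{-x})/x$, and their difference vanishes at infinity. Hence
$$x(1+\gamma-\log x)=\mathbb EG_\gamma(X)+e^{-x}\int_0^\infty\frac{x}{x+u}e^{-u}\,du.\tag{2}$$
Let $\phi(x)=x(1+c-\log x)$, so that $\sum_i\phi(\lambda_i)=n$. By (2), the statistic $T(\gamma)=\sum_iG_\gamma(N_i)-n$ satisfies $\mathbb ET(c)=-A_1(\mu)$.

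*d) Fluctuations:* For $x\in[0,\infty)^k$, let $s(x,\gamma)=s_1+s_2+s_3$, where
$$s_1^2=1+\sum_i\min(x_i,1),\qquad s_2=\max_i|\gamma-\log^+x_i|,\qquad s_3^2=\sum_ix_i(\gamma-\log^+x_i)^2.$$
Without arguments, these are evaluated at $(\lambda,c)$. Finally, set
$$W_n(p)=\frac sn+J_n(1,4a),\qquad a=2^{12}.$$

### B. Characterization

The qualitative answer is elementary, and is close to the general criterion in [4].

**Theorem 2.** $\mathcal P$ has $(\epsilon,\eta)$-estimators for all $\epsilon,\eta>0$ iff $H$ is $\ell_1$-continuous on $\mathcal P$.

**Proof** Take an $(\epsilon,1/4)$-estimator and $p\in\mathcal P$. For some $m$, it stops by time $m$ within $\epsilon$ of $H(p)$ with $p$-probability above $1/2$. That event also has probability above $1/2$ under every $q\in\mathcal P$ close enough to $p$. Thus $|H(q)-H(p)|\le2\epsilon$.

Conversely, let $\mathcal C_m$ consist of the $q\in\mathcal P$ within $\ell_\infty$ distance $m^{-1/3}$ of the empirical distribution. The Dvoretzky–Kiefer–Wolfowitz inequality gives $p(p\notin\mathcal C_m)\le2\exp(-m^{1/3}/2)$. Start when the remaining sum of these bounds is below $\eta$. Stop when $\mathcal C_m$ is nonempty and $H$ varies by at most $\epsilon$ on it, and output one of those values. Pointwise convergence of distributions to $p$ implies $\ell_1$ convergence. Continuity and Borel–Cantelli therefore show that the rule stops almost surely. □

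The quantitative answer is proved in Sections III and IV.

**Theorem 3.** There is an absolute $C$ such that for all $p\in\mathcal P_k$, $\epsilon>0$ and $n\ge C$:

(i) if $V(p,\epsilon)\le n/C$, then $W_n(p)\le C\epsilon$;

(ii) if $W_n(p)\le\epsilon/C$, then $V(p,\epsilon)\le2n$.

## II. Moment Boxes

### A. Extremal measures

**Lemma 4.** Every box contains one measure maximizing all $S_u$, $u>0$, and one minimizing them all. Consequently, on every box,
$$\operatorname{osc}A_\beta=\int_0^\infty e^{-\beta u}\operatorname{osc}S_u\,du.$$

**Proof** First, a nontrivial combination $P(x)+bx/(x+u)$, where $P$ uses $r$ monomials, has at most $r$ positive zeros. To see this, multiply by $x+u$. The result is a nonzero polynomial with coefficients
$$uP_0,\quad P_0+b+uP_1,\quad P_1+uP_2,\quad\ldots$$
These are sums of consecutive blocks of $(uP_0,P_0,b,uP_1,P_1,uP_2,\ldots)$, which has at most $r$ sign changes. Summing blocks creates no new sign changes, so Descartes' rule applies.

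Now consider the polytope of measures on a finite set $X\subset(0,\infty)$ with $m_0,\ldots,m_J$ in given compact intervals. Along an edge, $|X|-1$ independent constraints are active. Its direction $\sigma$ is therefore, for some $r$, a nonzero signed measure on $r+1$ points that annihilates $r$ monomials. By the preceding paragraph, $S_u(\sigma)\ne0$ for every $u>0$. Its sign is thus independent of $u$. A vertex maximizing $S_1$ then has no improving edge for any $S_u$, so it maximizes all of them.

Given measures $\nu_0,\nu_1$, approximate them weakly and in all moments by finitely supported measures on $(0,\infty)$. Apply the preceding paragraph to the intervals between the approximating moments, and let $J\to\infty$. Bounds on higher moments give tightness and uniform integrability. We obtain a measure $\nu$ with each $m_j(\nu)$ between $m_j(\nu_0)$ and $m_j(\nu_1)$, and with $S_u(\nu)\ge\max_iS_u(\nu_i)$ for all $u$.

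A box is weakly compact for the same reason. Let $\nu_0$ maximize $A_1$ on it, and let $\nu_1$ be any member. The measure $\nu$ above lies in the box, so maximality and continuity in $u$ force $S_u(\nu_0)=S_u(\nu)\ge S_u(\nu_1)$ for all $u$. Minima are treated in the same way. □

### B. Brackets

A *bracket* at $u$ is a pair $P=(P^-,P^+)$ of real polynomials with $P^-\le x/(x+u)\le P^+$ on $[0,\infty)$. Its *gap* is $g=P^+-P^-$. Write
$$P_{[j]}=|(P^+)^{(j)}(0)|+|(P^-)^{(j)}(0)|,\qquad\|P\|_b=\sum_jb^j\delta_jP_{[j]}.$$

**Lemma 5.** The oscillation of $S_u$ on the box with center $\nu_0$ and radii $r_j$ is the infimum, over brackets at $u$, of the *cost* $\int g\,d\nu_0+\sum_jr_jP_{[j]}$.

**Proof** Every cost clearly bounds the oscillation. For the converse, define on continuous functions of polynomial growth
$$\rho(h)=\inf\Big\{\int Q\,d\nu_0+\sum_jr_j|Q^{(j)}(0)|:\ Q\ge h,\ Q\text{ a polynomial}\Big\}.$$
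This functional is finite and sublinear. For $h=\pm x/(x+u)$, Hahn–Banach gives a linear $\ell\le\rho$ with $\ell(h)=\rho(h)$. Since $\rho\le0$ on nonpositive functions, $\ell$ is positive. By the Riesz theorem it is integration against a measure: the tail of any function in the space is dominated by an arbitrarily small multiple of a fixed polynomial. Testing on $\pm x^j$ shows that this measure lies in the box. □

### C. Blending brackets

Averaging two brackets with weights $1-t$ and $t$ costs $t$ times the norm of the second. We show that essentially $t^2$ times that norm suffices. Write $|Q|_R=\max_{|z|=R}|Q(z)|$ and $Q^*(z)=\overline{Q(\bar z)}$.

**Lemma 6.** Every nonzero polynomial $E\ge0$ on $\mathbb R$ can be written as $QQ^*$ with $|Q|_R^2\le e^8|E|_{9R}$ for all $R>0$.

**Proof** Write $E=e_0\prod_l(z-z_l)(z-\bar z_l)$. We take $Q=\sqrt{e_0}\prod_l(z-z_l)$, after conjugating some $z_l$ so that
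$$\Big|\sum_{2^h\le|z_l|<2^{h+1}}\operatorname{Im}\,(2^h/z_l)^m\Big|\le2m\qquad(h\in\mathbb Z,\ m\ge1).\tag{3}$$
Conjugating a zero changes the signs of its terms, so this is a choice of signs. For each $h$, start with fractional signs equal to zero. While $r\ge1$ of them lie in $(-1,1)$, move those in a direction preserving the first $r-1$ sums, until another reaches $\pm1$. The $m$th sum stays zero until at most $m$ signs remain fractional. This gives (3).

Fix $R$, and choose $h_0$ with $2R\le2^{h_0}<4R$. Let $Q_f$ be the product of the factors with $|z_l|\ge2^{h_0}$. Expanding logarithms and using (3), on $|z|=R$ we get
$$\log|Q_f/Q_f^*|\le4\sum_{h\ge h_0}\sum_{m\ge1}(R/2^h)^m\le8.$$
Thus $|Q_f|_R^2\le e^8|Q_fQ_f^*|_{9R}$. Each remaining factor has modulus at most $5R$ on $|z|=R$. It and its conjugate factor have modulus at least $5R$ on $|z|=9R$. □

**Lemma 7.** Let $P_0,P_1$ be brackets at $u$ with gaps $g_0,g_1$, and let $0\le t\le1$. There is a bracket $P$ at $u$ with
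$$g\le(1-t)g_0+tg_1,\qquad\|P\|_4\lesssim\|P_0\|_a+t^2\|P_1\|_a.$$

**Proof** Let $b_i=\|P_i\|_a$ and $w(R)=\max_jR^j/(j!\delta_j)$. Then $|P_i^\pm|_R\le b_iw(R/a)$, and in particular $R/(R+u)\le b_iw(R/a)$.

Fix a sign, and put $D_i=\pm((x+u)P_i^\pm-x)$. This polynomial is nonnegative on $[0,\infty)$ and satisfies
$$D_i(-u)=\pm u,\qquad|D_i|_R\le2(R+u)b_iw(R/a).$$
Factor $D_i(z^2)=Q_iQ_i^*$ by Lemma 6. Let $\zeta^2=-u$, and rotate $Q_i$ so that $q_i=Q_i(\zeta)>0$. Then $Q_i^*(\zeta)=\pm u/q_i$. For $Q=(1-t)Q_0+tQ_1$, the real polynomial $QQ^*$ equals $\pm u\rho$ at both $\zeta$ and $-\zeta$, where
$$\rho=\big((1-t)q_0+tq_1\big)\big((1-t)/q_0+t/q_1\big)\ge1.$$
Define
$$D(z^2)=\frac{(QQ^*)(z)+(QQ^*)(-z)}{2\rho},\qquad P^\pm=\frac{x\pm D}{x+u}.$$
Since $D(-u)=\pm u$, the function $P^\pm$ is a polynomial. Convexity gives $0\le D\le(1-t)D_0+tD_1$ on $[0,\infty)$. Doing this for both signs gives a bracket with the required gap.

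Put $b=b_0+t^2b_1$. Lemma 6 gives $|D|_R\lesssim b(R+u)w(81R/a)$. One of $R'=R$ and $R'=4R$ lies outside $(u/2,2u)$, and on that circle $|x+u|\ge(R'+u)/3$. Hence
$$|P^\pm|_R\lesssim b\,w(324R/a)\le b\,w(R/8).$$
The sequence $j!\delta_j=j!+(j!\int x^jd\mu)^{1/2}$ is log-convex. So each $j$ attains the maximum defining $w$ at some radius. Cauchy's estimate at eight times that radius gives $\delta_jP_{[j]}\lesssim b8^{-j}$. Summing proves the norm bound. □

## III. What a Verifier Needs

We prove Theorem 3(i). Throughout, $m=V(p,\epsilon)$ and $n\ge Cm$, with $C$ large.

### A. Hidden perturbations

First, $n\epsilon\ge1$. To see this, put $v=1/(100m)$.

Suppose some set $E$ has $p(E)(1-p(E))\ge v$. Take $q_\pm=p\,(1\pm t(1_E-p(E)))$, with $t\le1$ chosen so that $\chi^2(q_\pm\|p)=v$. Then $H(q_+)+H(q_-)\le2H(p)-v$. If there is no such set, one symbol has mass above $1-2v$. Moving mass $v$ from it to another symbol raises the entropy by at least $v$.

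In either case, some $q$ has $|H(q)-H(p)|\ge v/2$ and $\mathrm{TV}(p^m,q^m)<1/3$. Hence $\epsilon\ge v/2$, as required.

Let $\alpha=(8a)^{-2}$. Call a random vector $\lambda'\in[0,\infty)^k$ *hidden* if the profiles of $\mathrm{Poi}(\alpha\lambda')$ and $\mathrm{Poi}(\alpha\lambda)$ are within total variation $1/10$. Its *shift* is $\Delta=\sum_i(\phi(\lambda_i')-\phi(\lambda_i))$.

**Lemma 8.** A hidden vector has $|\Delta|\le Cn\epsilon$ with probability at least $0.8$. Consequently $|\mathbb E\Delta|\lesssim n\epsilon+\sqrt{\operatorname{Var}\Delta}$.

**Proof** Majority voting reduces both errors of the verifier to $0.01$ with $m'\lesssim m$ samples. Given Poisson counts, reject if their total differs from $\alpha n$ by more than $10\sqrt{\alpha n}$. Otherwise, order the sample at random and run the verifier on its first $m'$ symbols. The acceptance probability depends only on the profile. Under $\lambda$ it is at least $0.98$.

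Fix $\lambda'$ with sum $\Lambda$. By Chebyshev's inequality, there is an absolute $K$ such that acceptance has probability at most $0.01$ if $|\Lambda-n|>K\sqrt n$. Otherwise $0<\Lambda\le2n$, and
$$\Delta=\Lambda\big(H(\lambda'/\Lambda)-H(p)\big)-\big(\Lambda\log(\Lambda/n)-\Lambda+n\big).$$
The last bracket lies in $[0,K^2]$. Thus acceptance has probability at most $0.01$ whenever $|\Delta|>2n\epsilon+K^2$. A hidden vector is accepted with probability at least $0.88$, which proves the first claim. The second follows from Chebyshev's inequality. □

### B. The fluctuation term

**Lemma 9.** $s\lesssim n\epsilon$.

**Proof** Let $\lambda_i'=\lambda_i\xi_i$, with independent $\xi_i\ge0$ of mean one. This vector is hidden if
$$\lambda_i(\xi_i-1)^2\le1\ \text{ always},\qquad\sum_i(\lambda_i\operatorname{Var}\xi_i)^2\le1/100.\tag{4}$$
Indeed, with $\xi'$ an independent copy, $1+\chi^2=\prod_i\mathbb Ee^{\alpha\lambda_i(\xi_i-1)(\xi_i'-1)}\le e^{1/100}$.

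*1) The term $s_1$:* Let $D=\sum_i\min(\lambda_i,1)\ge1$. Take $\xi_i=1\pm t_i$ with fair signs, where $\lambda_it_i^2=\min(\lambda_i,1)/(10\sqrt D)$. Condition (4) holds. The shift is symmetric about its mean, and
$$\mathbb E\Delta=-\sum_i\lambda_i\mathbb E[\xi_i\log\xi_i]\le-\sqrt D/20.$$
Lemma 8 gives $s_1\lesssim n\epsilon$.

*2) Deterministic increases:* Given $v_i\ge0$ with $y^2=\sum_i\lambda_iv_i^2>0$, the vector $\lambda_i'=\lambda_i(1+v_i/(10y))$ is hidden by (1). Recall that $\phi'(x)=c-\log x$ is decreasing.

For $v_i=(\log\lambda_i-c)_+$, we get $\Delta\le-y/10$. For $v_i=(c-\log^+\lambda_i)_+$, the bound $\log\lambda_i'\le\log^+\lambda_i+v_i/(10y)$ gives $\Delta\ge y/10-1/100$. Call these two values $y_-$ and $y_+$. Both are $\lesssim n\epsilon$.

*3) The case $c\ge0$:* Here $s_3^2=y_-^2+y_+^2$. If all $\lambda_i\ge1$, then $s_2\le s_3$. Otherwise $s_2\le s_3+c$, and adding $1/10$ to a rate below one is hidden and has shift at least $(c-1)/10$. This finishes the case.

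*4) The case $c<0$:* Here $s_2+s_3\le2y_-+2|c|s_1$. We may assume $c<-1$, and it suffices to show $|c|\sqrt n\lesssim n\epsilon$. Put $B=e^{-c/4}$ and $E=\{i:\lambda_i\le B^{-2}\}$. If the rates outside $E$ sum to at least $n/2$, then $y_-^2\ge nc^2/8$, and we are done.

Otherwise put $t=1/(10\sqrt n)$. For $i\in E$, let $\xi_i$ equal $B,0,1$ with probabilities $t/B,\ t-t/B,\ 1-t$. Leave the other rates unchanged. Then (4) holds, and
$$\mathbb E\Delta\le-(n/2)t\log B=-|c|\sqrt n/80.$$
For $x\le1/B$ we have $|c|\le4|\log x|$, so $\phi(x)^2\lesssim x$. Therefore $\operatorname{Var}\Delta\lesssim tn\le\sqrt n$. Lemma 8 gives $|c|\sqrt n\lesssim n\epsilon+n^{1/4}$, and the last term is absorbed by the left side. □

### C. The moment term

**Lemma 10.** Suppose finitely many independent items each choose at most one category. Item $i$ chooses $j$ with probability $p_{ij}\le tb_j$, where $\sum_jb_j\le1$ and $t\le1/2$. The category counts are within total variation $\sqrt t$ of independent Poisson variables with means $\Lambda_j=\sum_ip_{ij}$.

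**Proof** It suffices to treat finitely many categories, all with $\Lambda_j>0$. Under the Poisson law, the Charlier polynomials defined by
$$\prod_j(1+z_j)^{x_j}e^{-\Lambda_jz_j}=\sum_rC_r(x)z^r/r!$$
form an orthogonal basis with squared norms $r!\Lambda^r$, in multi-index notation. Under the actual law, the left side has expectation
$$\Psi(z)=\prod_i(1+\langle p_i,z\rangle)e^{-\langle p_i,z\rangle}.$$
Parseval's identity gives $1+\chi^2=\mathbb E|\Psi(\zeta)|^2$, where the $\zeta_j$ are independent circular complex Gaussians of variance $1/\Lambda_j$. Since $|(1+z)e^{-z}|^2\le e^{|z|^2}$, diagonalizing the Gaussian quadratic form yields
$$1+\chi^2\le\mathbb E\exp\sum_i|\langle p_i,\zeta\rangle|^2\le\Big(1-\sum_{i,j}p_{ij}^2/\Lambda_j\Big)^{-1}\le\frac1{1-t}.$$
Now use $\mathrm{TV}\le\sqrt{\chi^2}/2$. □

**Lemma 11.** $J_n(1,4a)\lesssim\epsilon$.

**Proof** By Lemma 4, $\operatorname{osc}A_1\le\operatorname{osc}A_\alpha$ on every box. It therefore suffices to prove
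$$|A_\alpha(\nu)-A_\alpha(\mu)|\lesssim n\epsilon\tag{5}$$
for $\nu$ in the box with center $\mu$ and radii $(4a)^j\delta_j$. Such a measure satisfies $|\sqrt{m_j(\nu)}-\sqrt{f_j}|\le2(4a)^j$.

*1) Normalization:* Define
$$M(\nu)=\int e^{\alpha x}d\nu=\sum_j\alpha^jm_j(\nu),\qquad \operatorname{dist}(\nu,\mu)^2=\sum_j\alpha^j\big(\sqrt{m_j(\nu)}-\sqrt{f_j}\big)^2.$$
Then $|\sqrt{M(\nu)}-\sqrt{M(\mu)}|\le\operatorname{dist}(\nu,\mu)\le3$. If $M(\mu)\le9$, both terms in (5) are bounded by a constant, and we are done.

Otherwise $\rho=\min(1,M(\mu)/M(\nu))\ge1/4$. It suffices to prove (5) for $\rho\nu$ and for $\rho\mu$, and then subtract. Renaming either measure as $\nu$, we have
$$M(\nu)\le M(\mu),\qquad\operatorname{dist}(\nu,\mu)\le6,\qquad\sqrt{m_j(\nu)}\le\sqrt{f_j}+2(4a)^j.$$

*2) The perturbation:* Let $t=10^{-4}$. Mark symbol $i$ independently with probability $te^{-(1-\alpha)\lambda_i}$. Give each marked symbol an independent new rate, drawn from $e^{\alpha x}\nu(dx)/M(\mu)$ with any missing mass placed at zero. This defines $\lambda'$ on the same $k$ symbols.

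*3) It is hidden:* Use the same marking in the unperturbed experiment, without changing any rate. Let $Y_i$ be the count of symbol $i$ if it is unmarked, and zero otherwise. The law of $Y$ is the same in both experiments. For $j\ge1$, let $F_j'$ be the number of marked symbols with count $j$. The profile is a function of $(Y,F')$. The two means of $F_j'$ are $t\alpha^jf_j$ and $t\alpha^jm_j(\nu)$.

Given $Y$, symbols contribute independently to $F'$, with probabilities $p_{ij}$ that depend only on $Y_i$. We have $\Pr(Y_i=0)\ge e^{-\alpha\lambda_i}$. In the unperturbed experiment this gives
$$p_{ij}\le te^{-(1-\alpha)\lambda_i}(\alpha\lambda_i)^j/j!\le t2^{-j}.$$
In the perturbed experiment it gives $p_{ij}\le tb_j$, where $b$ is the count distribution of a marked symbol. Thus Lemma 10 applies conditionally in both.

In each experiment, the conditional means satisfy $\sum_j\operatorname{Var}\Lambda_j/\mathbb E\Lambda_j\le t$. By (1), $(Y,F')$ is therefore within total variation $2\sqrt t$ of $Y$ paired with an independent Poisson vector of mean $\mathbb EF'$. The two Poisson vectors are within $6\sqrt t$ of each other. The total distance is at most $10\sqrt t=1/10$.

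*4) Its shift:* Apply (2) at $\alpha x$ with $\gamma=c+\log\alpha$. This gives
$$\frac{\mathbb E\Delta}{t}=\int\phi\,e^{\alpha x}d(\nu-\mu)=A_\alpha(\nu)-A_\alpha(\mu)+\sum_{j\ge1}G_\gamma(j)\alpha^{j-1}(m_j(\nu)-f_j).\tag{6}$$
Let
$$U=(1+c^2)\sum_{j\ge1}j^3\alpha^j(m_j(\nu)+f_j).$$
Since $G_\gamma(j)^2\lesssim(1+c^2)j^3$, Cauchy–Schwarz bounds the last sum in (6) by $C\sqrt U$. Since $\phi(x)^2\lesssim(1+c^2)(x+x^3)$,
$$\operatorname{Var}\Delta\le2t\int\phi^2e^{\alpha x}d(\nu+\mu)\lesssim U.$$

It remains to bound $U$. Put $\Gamma=\sum_i\lambda_ie^{-\lambda_i/2}$, so that $\sum_{j\ge1}2^{-j}f_j\le\Gamma$. The moment bound on $\nu$ gives $U\lesssim(1+c^2)(1+\Gamma)$. From $c^2\le2(c-\log^+\lambda_i)^2+2(\log^+\lambda_i)^2$ we get $(1+c^2)\Gamma\lesssim s^2$. If some $\lambda_i<1$, then $|c|\le s_2$. If none is, then $\Gamma\ge M(\mu)\ge1$. In both cases $U\lesssim s^2$. Lemmas 8 and 9 now give (5). □

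Lemmas 9 and 11 prove Theorem 3(i).

## IV. An Estimate with an Error Bar

### A. Typical outcomes

For $Z\ge2$, call an outcome *$Z$-typical* if
$$|N-n|\le Z\sqrt n,\qquad(\sqrt{F_j}-\sqrt{f_j})^2\le Z2^{j-1}\quad(j\ge0),$$
$$|T(c)+A_1(\mu)|\le Zs,\qquad Z^{-2}s\le s(\mathbf N,c)\le Z^2s,$$
where $\mathbf N=(N_i)$. The second condition implies
$$|F_j-f_j|\le Z2^j\hat\delta_j,\qquad(Z2^j)^{-1}\le\hat\delta_j/\delta_j\le Z2^j.\tag{7}$$

**Lemma 12.** An outcome fails to be $Z$-typical with probability at most $C/Z$.

**Proof** The first two conditions are handled by Chebyshev's inequality, (1) and $\operatorname{Var}F_j\le f_j$.

For $X\sim\mathrm{Poi}(x)$, the inequality $\log^2(y/z)\le(y-z)^2/(yz)$ gives
$$x\,\mathbb E(\log(X+1)-\log^+x)^2\le\min(x,1).\tag{8}$$
For $x\ge1$ this uses $\mathbb E[(X+1-x)^2/(X+1)]\le\operatorname{Var}X/x=1$. The increment $G_c(j+1)-G_c(j)$ differs from $c-\log(j+1)$ by at most $2/(j+1)$. The Poisson Poincaré inequality, $\operatorname{Var}G(X)\le x\,\mathbb E(G(X+1)-G(X))^2$, now gives $\operatorname{Var}T(c)\lesssim s^2$. This handles the third condition.

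Write $\hat s_1,\hat s_2,\hat s_3$ for the components of $s(\mathbf N,c)$. By (1), $\hat s_1\ge1$ is within $L^2$ distance one of a number in $[s_1/2,s_1]$. For $e_i=\log^+N_i-\log^+\lambda_i$, (8) gives
$$\sum_i\mathbb E[N_ie_i^2]\le s_1^2,\qquad\sum_i\mathbb Ee_i^2\le2s_1^2.$$
These bounds, and (1) applied to $\sum_iN_i(c-\log^+\lambda_i)^2$, yield
$$\|\hat s_2-s_2\|_{L^2}\le2s_1,\qquad\|\hat s_3-s_3\|_{L^2}\le s_1+s_2.$$
Except with probability $3/Z$, all three deviations are at most $\sqrt Z$ times their bounds. Comparing the components in order shows that $s$ and $s(\mathbf N,c)$ are then within a factor $CZ^{3/2}$. This suffices for large $Z$, and the lemma is trivial for bounded $Z$. □

### B. The estimate

Fix an absolute $Z_0$ for which the failure probability is at most $0.01$, and let $n_0=144Z_0^6$. From the profile, choose any measure $\hat\nu$ satisfying
$$|m_j(\hat\nu)-F_j|\le Z_02^j\hat\delta_j\qquad(j\ge0).$$
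If none exists, or if $N\notin[n/2,2n]$, set $\hat H=0$ and $\hat w=\infty$.

Otherwise, let $\hat\Omega$ be the oscillation of $A_1$ on the *empirical box*, which has center $\hat\nu$ and radii $(2a)^j\hat\delta_j$. Solve the linear equation $T(\hat c)=-A_1(\hat\nu)$, and set
$$\hat H=\log n-\hat c,\qquad\hat w=\big(s(\mathbf N,\hat c)+\hat\Omega\big)/n.$$

**Lemma 13.** Let $Z\ge Z_0$ and $n\ge144Z^6$. On a $Z$-typical outcome with $\hat w<\infty$, the error $e=|\hat H-H(p)|$ satisfies
$$ne/2\le Zs+|A_1(\hat\nu)-A_1(\mu)|,\qquad e\le4Z^3\hat w,\qquad s/n\le2Z^2\hat w.\tag{9}$$
If $n\ge n_0$, every $Z_0$-typical outcome has $\hat w\lesssim W_n(p)$.

**Proof** The first inequality holds because $T$ has slope $N\ge n/2$. By (7),
$$|m_j(\hat\nu)-f_j|\le2Z2^j\hat\delta_j\le2Z^24^j\delta_j.\tag{10}$$
Thus $\hat\nu+(\mu-\hat\nu)/(2Z)$ is in the empirical box, and $|A_1(\hat\nu)-A_1(\mu)|\le2Z\hat\Omega$. The function $s(\mathbf N,\cdot)$ is $3\sqrt n$-Lipschitz, so
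$$s\le Z^2\big(s(\mathbf N,\hat c)+3\sqrt n\,e\big).$$
Hence $ne/2\le Z^3n\hat w+3Z^3\sqrt n\,e$, and the rest of (9) follows.

On a $Z_0$-typical outcome, $\mu$ is an admissible choice of $\hat\nu$, so $\hat w<\infty$. By (7) and (10), the empirical box lies in the box with center $\mu$ and radii $C(4a)^j\delta_j$. Therefore $\hat\Omega\lesssim nJ_n(1,4a)$ and $e\lesssim W_n(p)$. Finally, $s(\mathbf N,\hat c)\lesssim s+\sqrt n\,e$. □

**Proof of Theorem 3(ii)** Accept when $4Z_0^3\hat w\le\epsilon/2$ and $|\hat H-H(p)|\le\epsilon/2$. This test ignores labels and needs at most $2n$ samples. By Lemma 13, both error probabilities are at most $0.01$. □

## V. Knowing When to Stop

We will try $n=n_0,2n_0,4n_0,\ldots$, which we call *scales*. A direct union bound over scales would cost a factor $\log\log n$. Instead, we show that few scales are dangerous, whatever $p$ is.

In this section $Z\ge Z_0$ exceeds a sufficiently large absolute constant. Put
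$$t=Z^{-3},\qquad\bar J_n=J_n(Z^6,a),\qquad\underline J_n=J_n(1,4).$$

### A. A short error bar forces progress

**Lemma 14.** If $f_0\ge Z^{40}$ at scale $n$, and $L\ge Z^{40}$, then $\bar J_{Ln}\le(1+t/4)\underline J_n$.

**Proof** Primes refer to scale $Ln$. Take a bracket $P$ at $u$, and let $b=\int g\,d\mu+\|P\|_4$. Then $P(x/L)$ is a bracket at $Lu$. Its gap has $\mu'$-integral at most $\int g\,d\mu\le b$. Since $f_j'\le L^jf_j$, the terms $j\ge1$ of its norm $\|\cdot\|_a'$ sum to at most $abL^{-1/2}$.

The term $j=0$ is $g(0)(1+\sqrt{f_0'})$, and $g(0)\le b/\sqrt{f_0}$. For $j\ge1$,
$$L^{-j}f_j'\le\min\big(f_j,\ f_0(L-1)^{-j}\big)\le\sqrt{f_jf_0/(L-1)}.$$
Expanding the $\mu'$-integral of the gap therefore gives $g(0)f_0'\le b+b\sqrt{f_0/(L-1)}$. Hence
$$g(0)^2f_0'\le b^2\big(f_0^{-1/2}+(L-1)^{-1/2}\big).$$
The whole norm is thus at most $CZ^{-10}b$. The new bracket has cost at most $(1+CZ^{-4})b\le(1+t/4)b$ for the box defining $\bar J_{Ln}$. Take the infimum over $P$ and integrate in $u$, using Lemmas 4 and 5 and $e^{-Lu}\le e^{-u}$. □

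**Lemma 15.** If some $Z$-typical outcome at scale $n$ has $\hat w\le\epsilon$, then
$$\bar J_n\lesssim Z^7\epsilon,\qquad\underline J_n\le(1-t/2)\bar J_n+Ct\epsilon.$$

**Proof** Take any brackets $P_0,P_1$ at $u$. Let $b_0$ be the cost of $P_0$ for the box defining $\bar J_n$. Let $b_1$ be the cost of $P_1$ for the empirical box. By (7) and (10),
$$\|P_0\|_a\le Z^{-6}b_0,\qquad\|P_1\|_a\le Zb_1,\qquad\int g_i\,d\hat\nu\le b_i\quad(i=0,1).$$
In particular, $\int g_1\,d\mu+Z^6\|P_1\|_a\lesssim Z^7b_1$. For the blend $P$ from Lemma 7, (10) gives
$$\begin{aligned}\int g\,d\mu+\|P\|_4&\le\int g\,d\hat\nu+3Z^2\|P\|_4\\&\le(1-t)b_0+tb_1+CZ^2(Z^{-6}b_0+t^2Zb_1)\\&\le(1-t/2)b_0+Ctb_1.\end{aligned}$$
Take infima over $P_0,P_1$, and integrate against $e^{-u}du/n$. Lemmas 4 and 5, with $\hat\Omega\le n\epsilon$, give both claims. □

### B. Few scales are dangerous

**Lemma 16.** There is an absolute $K$ such that, for all $p\in\mathcal P_k$ and $\epsilon>0$, the probabilities
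$$\pi_n=p\big(\hat w\le\epsilon,\ |\hat H-H(p)|>K\epsilon\big)$$
satisfy $\pi_n\le0.01$ at every scale, and $\sum_{\text{scales }n}\pi_n^5\lesssim1$.

**Proof** Lemma 13 gives the first claim for $K\ge4Z_0^3$. Call a scale *bad* if the displayed event contains a $Z$-typical outcome. We show that at most $CZ^4$ scales are bad. First discard three groups, each containing $O(\log Z)$ scales.

*1)* Discard those with $n<144Z^6$.

*2)* Discard those with $s/n>\epsilon/Z$. By (9), they have $s/n\le2Z^2\epsilon$. When $n$ is multiplied by $L\ge1$, the quantity $c-\log^+\lambda_i$ changes by at most $\log L$, and only if $\lambda_i<1$. Thus $s$ grows by a factor at most $C\sqrt L(1+\log L)$, and $s/n$ is multiplied by at most $CL^{-1/4}$. Two scales in this group therefore have ratio at most $CZ^{12}$.

Every remaining bad scale has $\bar J_n\ge(K/2-1)\epsilon$, by (9) and (10).

*3)* Discard those with $f_0<Z^{40}$. For them, $n\bar J_n\le f_0+Z^6\delta_0\lesssim Z^{40}$. Since $\hat w\ge1/n$, they satisfy $1\le n\epsilon\lesssim Z^{40}$.

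Choose $K$ large compared with the absolute constant in Lemma 15. If $n$ and $n'\ge Z^{40}n$ are remaining bad scales, Lemmas 14 and 15 give
$$\bar J_{n'}\le(1+t/4)\big((1-t/2)\bar J_n+Ct\epsilon\big)\le(1-t/8)\bar J_n.$$
All these values lie in $[\epsilon,CZ^7\epsilon]$. A chain of such scales has length $O(Z^3\log Z)$, so the number of bad scales is $O(Z^3\log^2Z)=O(Z^4)$.

By Lemma 12, at most $CZ^4$ scales have $\pi_n>C/Z$. Summing over dyadic $Z$ proves the second claim. □

### C. The stopping rule

**Proof of Theorem 1** Let $B\ge5$ be an integer. At each successive scale $n$, draw $4B$ fresh batches with independent $\mathrm{Poi}(n)$ sizes. Call a batch *short* if its $\hat w$ is at most $\epsilon/K$. Stop when at least $2B$ batches at the current scale are short, and output a median of their estimates.

An error greater than $\epsilon$ requires, at some scale, at least $B$ short batches with error greater than $\epsilon$. By Lemma 16, applied with $\epsilon/K$, this has probability at most
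$$\sum_n2^{4B}\pi_n^B\lesssim0.16^B.$$
This is below $\eta$ for some $B\lesssim\log(1/\eta)$.

By Theorem 3(i) and Lemma 13, each batch is short with probability at least $0.99$ at every scale $n\ge CV(p,\epsilon/C)$. The rule continues past such a scale with probability at most $2^{4B}0.01^{2B}<1/4$. A scale costs $4Bn$ samples on average, and $n$ doubles each time. Summing the geometric series gives $\mathbb E_p\tau\lesssim B\,V(p,\epsilon/C)$. □

## VI. A Hierarchy of Waiting Times

Fix a finitely supported probability measure $\omega$ on $[0,\infty)$ with mean one and rational weights. Let $z_1<\cdots<z_r$ be its positive atoms. Put $d=2r+1$ if zero is also an atom, and $d=2r$ otherwise. Whenever all $k\omega\{z\}$ are integers, let $p^{(k)}$ give probability $z/k$ to each of $k\omega\{z\}$ symbols. Constants in this section may depend on $\omega$ and $\epsilon$.

**Theorem 17.** For every sufficiently small fixed $\epsilon>0$, $V(p^{(k)},\epsilon)=\Theta(k^{1-1/d})$ as $k\to\infty$.

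**Proof** Let $\theta=n/k\to0$. Write $\bar\nu$ for the image of $\nu/k$ under $x\mapsto x/\theta$. Then $\bar\mu=e^{-\theta z}\omega$, and
$$\frac{A_1(\nu)}n=\int h_\theta\,d\bar\nu,\qquad h_\theta(z)=\int_0^\infty\frac z{z+v}e^{-\theta v}dv.$$
We have $h_\theta(1)=O(\log(1/\theta))$. Also,
$$h_\theta(z)-zh_\theta(1)=\int_0^\infty\frac{z(1-z)}{(z+v)(1+v)}e^{-\theta v}dv\ \longrightarrow\ -z\log z.\tag{11}$$
The convergence is locally uniform and is dominated by $|z\log z|$.

*1) Upper bound:* Suppose $k\theta^d\to\infty$, and take any sequence of measures $\nu$ in the boxes defining $W_n$. For $j\le d$, the $j$th moments of $\bar\nu$ and $\bar\mu$ differ by $O((k\theta^j)^{-1/2})\to0$.

The polynomial $z^{d-2r}\prod_l(z-z_l)^2$ is nonnegative on $[0,\infty)$ and vanishes there exactly on the atoms of $\omega$. Its $\bar\nu$-integral tends to zero. The lower moments determine the limiting weights. Hence $\bar\nu\to\omega$ weakly, with $z\log z$ uniformly integrable.

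Since $\log(1/\theta)\le\log n$ eventually, both $s/n$ and the contribution of $zh_\theta(1)$ to $(A_1(\nu)-A_1(\mu))/n$ are $O(\log n/\sqrt n)$. By (11), $W_n\to0$. The ratio $n/k^{1-1/d}$ may diverge arbitrarily slowly, so Theorem 3(ii) gives $V=O(k^{1-1/d})$.

*2) Lower bound:* Take $k\theta^d=1$. Choose points
$$0<y_0<z_1<y_1<\cdots<z_r<y_r,$$
and include zero if $d$ is odd. Let $\sigma$ be the signed measure giving the $d$th divided difference on these $d+1$ points. It annihilates polynomials of degree below $d$, and its negative atoms are atoms of $\omega$. Moreover $\int z\log z\,d\sigma\ne0$, since the $d$th derivative of $z\log z$ never vanishes on $(0,\infty)$.

For a small fixed $\beta>0$, the measure $\bar\nu=\bar\mu+\beta\sigma$ is nonnegative. It has $m_j(\nu)=f_j$ for $j<d$, and $|m_j(\nu)-f_j|\le1$ for $j\ge d$. So $\nu$ lies in the box. By (11), $W_n$ stays above a positive constant depending only on $\omega$. Theorem 3(i) gives $V(p^{(k)},\epsilon)>n/C$ for small $\epsilon$. □
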